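\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hx}{\hat{\bm{x}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Consensus Filter with Competitive Partial Information Exchange for Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The consensus filter with partial information exchange of Jeon and He converges to the centralized Kalman filter (CKF), but it still exchanges every entry in every sampling period.
This note gives a filter which exchanges only the entries that have become outdated.
The system is linear, Gaussian and possibly time-varying, and the nodes are assumed to know the dynamics and the network sum of the sensor information matrices.
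For any $h>0$, every error covariance stays below $(1+\varepsilon)^2\ee^{h}$ times that of the CKF, where $\varepsilon=0$ under exact averaging.
Under ordinary consensus, $\varepsilon$ decays geometrically in the number of steps on finite horizons, and uniformly in time for detectable time-invariant systems with nondegenerate process noise.
For every $0\le\eta<h$, the number of entries on which consensus is run is at most $h/(h-\eta)$ times the least number of scalar linear messages, on any data-independent schedule, that keep a receiver within the factor $\ee^{\eta}$ of the CKF.
For $h\le1$, no deterministic causal rule improves this ratio by more than an absolute constant.
A counterpart with a fixed number of entries per period is also proven, with a matching logarithmic lower bound.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} filters allow every node of a sensor network to track a state without a fusion center.
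Two requirements compete in their design.
The messages should be short, and the estimates should be close to those of the centralized Kalman filter (CKF).

For the first requirement, several ways of shortening the messages are known.
Partial diffusion \cite{vahidpour} transmits selected entries of the local estimates.
In \cite{yan21,yan24}, the steady-state Kalman filter is decomposed so that a stable filter is obtained with short messages.
The message size in \cite{yan24} is the rank of the Kalman gain, and constant gains of lower rank are designed by semidefinite programming.
Generalized eigenvectors give the optimal compression for a single Bayesian update or fusion step \cite{spantini,forsling}, although greedy compression need not be optimal over several steps \cite{liu}.
In \cite{trimpe}, a measurement is transmitted only when its prediction variance crosses a threshold.

For the second requirement, the information-weighted consensus filter (ICF) \cite{kamal} and the hybrid filters of \cite{battistelli} recover the CKF as the number of consensus steps grows.
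The same holds in \cite{battilotti}, where only estimates are exchanged.
An exponential rate for the steady-state covariance under consensus on measurements is proven in \cite{qian22}, and the steady state under consensus on information is characterized in \cite{qian23}.
In \cite{marelli}, the CKF is written as a sum of decoupled local filters, so that fusion can be postponed.
All of these methods run consensus on vectors of the full state dimension $n$.

Jeon and He \cite{jeon} address both requirements by exchanging $m$ rows of the information pair at each consensus step.
Their convergence theorem states that the CKF is recovered with infinitely many steps, for invertible and collectively observable systems and a selection common to all nodes.
However, with $c\lceil n/m\rceil$ steps each row is averaged exactly $c$ times.
The output is therefore that of the ICF with $c$ steps, and the traffic per sampling period is the same for every $m$.
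How many entries have to be exchanged at all is left open.

In this note, that question is answered for linear Gaussian systems, up to constant factors in the count and in the logarithmic accuracy.
The nodes are assumed to know the dynamics and the sum of the sensor information matrices.
A filter is said to have \emph{gap} at most $\eta$ if its error covariance never exceeds $\ee^{\eta}$ times that of the CKF.
The benchmark $\OPT(\eta)$ is the least number of scalar linear messages, sent on a data-independent schedule, which give a receiver gap at most $\eta$.
The sender in this benchmark sees all measurements and knows the future of the model.
The results are as follows.
\begin{enumerate}
\item A threshold rule has gap at most $h$ and selects at most $\frac{h}{h-\eta}\OPT(\eta)$ entries, for every model, every finite horizon and every $0\le\eta<h$ (Theorem \ref{thm:main}).
Neither invertibility nor observability is needed.
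\item A rule with $2k\le n$ entries per period has gap at most $2(3+\ln\lceil n/k\rceil)$ times the best gap attainable with $k$ linear messages per period (Theorem \ref{thm:fixed}).
\item Among deterministic causal rules, both factors are optimal up to absolute constants, the first one for $h\le1$ (Theorem \ref{thm:lower}).
\end{enumerate}
These gaps hold under exact averaging.
With $L$ ordinary consensus steps, $L$ above an explicit threshold, they increase by a term which is geometrically small in $L$.
This holds on every finite horizon and, for the threshold rule, on the infinite horizon for detectable time-invariant systems with positive definite process noise covariance.
The works cited above do not compare their traffic with that of all linear schemes, and no earlier comparison of this kind is known to the author.
The extended Kalman filter and stability for small $L$, both considered in \cite{jeon}, are not treated here.

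Several ingredients are borrowed.
The filter combines the selection matrices of \cite{vahidpour,jeon}, the decomposition of \cite{marelli}, the eigenvector bases of \cite{spantini,forsling} and variance-based triggering \cite{trimpe}.
The comparison with a more tightly constrained offline optimum through a potential function goes back to \cite{sleator}, and message counts are analyzed competitively in \cite{yi}.
The averaging argument in Theorem \ref{thm:fixed} and the adversary in Theorem \ref{thm:lower}(b) are adapted from cup games \cite{dietz,bender}.
The main new step is Lemma \ref{lem:exchange}, which carries such arguments over to covariance matrices that do not commute.

Section II formulates the problem, and Section III presents the filter.
Its stability is analyzed in Section IV.
Section V proves the convergence to the CKF and the bounds on the number of entries.
Section VI contains the lower bounds and an example, and Section VII concludes.

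\section{Problem Formulation}
The network has the nodes $\mathcal{N}=\{1,\dots,N\}$ and a nonnegative consensus matrix $W$, where $W_{ij}>0$ only if $i=j$ or node $i$ receives from node $j$.
For the times $t=1,2,\dots$ up to a horizon $H\le\infty$, the model is
\begin{equation}
\bm{x}_{t+1}=A_t\bm{x}_t+\bm{w}_t,\qquad \bm{y}_t^i=C_t^i\bm{x}_t+\bm{v}_t^i,
\end{equation}
with $\bm{x}_t\in\mathbb{R}^n$.
The vectors $\bm{x}_1$, $\bm{w}_t$ and $\bm{v}_t^i$ are independent zero-mean Gaussians with covariances $P_1^->0$, $Q_t\ge0$ and $R_t^i>0$.
A known nonzero initial mean can be subtracted.
It is required that $A_tA_t^\top+Q_t>0$, which holds if $Q_t>0$ or if $A_t$ is invertible.
Write
\[
V_t^i=(R_t^i)^{-1},\qquad S_t^i=(C_t^i)^\top V_t^iC_t^i,\qquad S_t=\sum_{i}S_t^i .
\]

\begin{assumption}\label{ass}
(Standing Assumptions)\\
A1. Every node $i$ knows $N$ and $P_1^-$. At time $t$ it also knows $A_{t-1}$, $Q_{t-1}$, $S_t$, $C_t^i$ and $R_t^i$.\\
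A2. $W$ is doubly stochastic and primitive.
\end{assumption}

For time-invariant sensors, $S_t$ is obtained once, by an exact summation of $n(n+1)/2$ numbers.
Otherwise the summation is repeated whenever $S_t$ changes.
This cost is not included in the counts below.
Section VI shows that the main bound cannot hold if the nodes know only their own sensors.

\section{Consensus Filter with Adaptive Partial Information Exchange}
\subsection{Benchmarks: CKF and Linear Schemes}
The accuracy benchmark is the CKF. With $\hx_1^-=\bm{0}$, it reads
\begin{equation}\label{eq:ckf}
\begin{gathered}
P_t=\big((P_t^-)^{-1}+S_t\big)^{-1},\qquad F_t=I-P_tS_t=P_t(P_t^-)^{-1},\\
\hx_t=F_t\hx_t^-+P_t\sum_i(C_t^i)^\top V_t^i\bm{y}_t^i,\qquad
\hx_{t+1}^-=A_t\hx_t,\qquad P_{t+1}^-=A_tP_tA_t^\top+Q_t .
\end{gathered}
\end{equation}
Its error $\bm{x}_t-\hx_t$ is orthogonal to all measurements up to time $t$.

The communication benchmark is defined through \emph{linear schemes}.
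In such a scheme, a receiver obtains $k_t$ scalars at time $t$, each a linear function of $\{\bm{y}_s^i:s\le t,\ i\in\mathcal{N}\}$.
The numbers $k_t$ and the coefficients may depend on the entire model, but not on the measured values.
Let $Y_t^-$ and $Y_t$ be the covariances of $\bm{x}_t$ given the messages up to the times $t-1$ and $t$, respectively.
The messages up to time $t$ are independent of $\bm{w}_t$, so Gaussian conditioning gives
\begin{equation}\label{eq:scheme}
Y_1^-=P_1^-,\quad Y_{t+1}^-=A_tY_tA_t^\top+Q_t,\quad P_t\le Y_t\le Y_t^-,\quad \rank(Y_t^--Y_t)\le k_t .
\end{equation}
The scheme has gap at most $\eta$ if $Y_t\le\ee^{\eta}P_t$ for all $t\le H$.
For finite $H$, let $\OPT_H(\eta)$ be the minimum of $\sum_{t\le H}k_t$ over these schemes.

In any distributed filter with linear messages and a data-independent schedule, each node is such a receiver, once its own measurements are counted as messages.
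In particular, a node without sensors must receive at least $\OPT_H(\eta)$ scalars to have gap at most $\eta$.

\subsection{Design of the Filter}
The algorithm is given in Table \ref{tab}.
Besides its estimate $\hx_t^i$, node $i$ stores a vector $\bm{u}_t^i$, which holds the part of its corrections that has not yet been shared.
It also propagates a matrix $\Sigma_t$, which is the error covariance under exact averaging.

\begin{table}[ht]
\caption{Consensus Filter with Adaptive Partial Information Exchange}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|}
\hline
\textbf{Initialization:} $\hx_1^{i-}=\bm{u}_1^{i-}=\bm{0}$, \ $\Sigma_1^-=P_1^-$\\
\textbf{Entry selection:}\\
Compute $P_t$ and $F_t$ by \eqref{eq:ckf}\\
Find $E_t$ with $E_tP_tE_t^\top=I$ and $E_t\Sigma_t^-E_t^\top=\diag(\ee^{g_{t,1}},\dots,\ee^{g_{t,n}})$, \ $g_{t,1}\ge\dots\ge g_{t,n}$\\
Choose $r_t$, and set $T_t=\diag(I_{r_t},0)$, \ $\Pi_t=E_t^{-1}T_tE_t$\\
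\textbf{Local correction term:}\\
$\bm{\beta}_t^i=F_t\bm{u}_t^{i-}+NP_t(C_t^i)^\top V_t^i(\bm{y}_t^i-C_t^i\hx_t^{i-})$\\
\textbf{Consensus:}\\
$\bm{b}_t^i(0)=T_tE_t(\hx_t^{i-}+\bm{\beta}_t^i)$, \quad $\bm{b}_t^i(l+1)=\sum_jW_{ij}\bm{b}_t^j(l)$ \ for $l=0,\dots,L-1$\\
\textbf{Correction:}\\
$\hx_t^i=(I-\Pi_t)\hx_t^{i-}+E_t^{-1}\bm{b}_t^i(L)$, \quad $\bm{u}_t^i=(I-\Pi_t)\bm{\beta}_t^i$\\
$\Sigma_t=P_t+(I-\Pi_t)(\Sigma_t^--P_t)(I-\Pi_t)^\top$\\
\textbf{Prediction:}\\
$\hx_{t+1}^{i-}=A_t\hx_t^i$, \quad $\bm{u}_{t+1}^{i-}=A_t\bm{u}_t^i$, \quad $\Sigma_{t+1}^-=A_t\Sigma_tA_t^\top+Q_t$\\
\hline
\end{tabular}
\end{table}

The \emph{threshold rule} with parameter $h>0$ takes $r_t=\#\{j:g_{t,j}>h\}$.
The \emph{fixed rule} with parameter $m\le n$ takes $r_t=m$.
By A1, all nodes obtain the same $E_t$ and $T_t$ if they break ties by a common convention.
Only the first $r_t$ entries of $\bm{b}_t^i(l)$ are transmitted, so a node broadcasts $Lr_t$ scalars at time $t$.
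Note that
\begin{equation}\label{eq:diag}
E_t\Sigma_tE_t^\top=\diag(1,\dots,1,\ee^{g_{t,r_t+1}},\dots,\ee^{g_{t,n}}).
\end{equation}
By induction, $\Sigma_t^-\ge P_t^-\ge P_t$, $g_{t,j}\ge0$ and $P_t\le\Sigma_t\le\Sigma_t^-$.
The threshold rule gives $\Sigma_t\le\ee^hP_t$, and hence also $\Sigma_t^-\le\ee^hP_t^-$.

\emph{Exact averaging} means that $\bm{b}_t^i(L)$ is replaced by $\frac1N\sum_j\bm{b}_t^j(0)$.
On an undirected graph, it is achieved by summing along a spanning tree and returning the result.
Each tree link then carries $r_t$ scalars in each direction.
It is also achieved by combining the iterates of at most $N-1$ consensus steps, with weights obtained from the minimal polynomial of $W$ \cite{sundaram}.

\section{Stability Analysis}
The first step is to identify the estimate which the nodes try to compute.

\begin{lemma}\label{lem:ref}
(Reference Estimate)
Let $\bm{x}_1^{*-}=\bm{0}$, $\bm{x}_t^*=(I-\Pi_t)\bm{x}_t^{*-}+\Pi_t\hx_t$ and $\bm{x}_{t+1}^{*-}=A_t\bm{x}_t^*$.
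Then $\bm{x}_t-\bm{x}_t^{*-}$ and $\bm{x}_t-\bm{x}_t^*$ have the covariances $\Sigma_t^-$ and $\Sigma_t$.
\end{lemma}

\begin{proof}
The first claim holds at $t=1$. Suppose that it holds at $t$.
The vector $\hx_t-\bm{x}_t^{*-}$ is a linear function of the measurements up to time $t$.
It is thus orthogonal to $\bm{x}_t-\hx_t$, and its covariance is $\Sigma_t^--P_t$.
Hence $\bm{x}_t-\bm{x}_t^*=(\bm{x}_t-\hx_t)+(I-\Pi_t)(\hx_t-\bm{x}_t^{*-})$ has the covariance $\Sigma_t$.
The prediction step gives the first claim at $t+1$.
\end{proof}

The second step is to describe the deviations from $\bm{x}_t^*$.
Let $\bar{\bm{x}}_t$, $\bar{\bm{x}}_t^-$, $\bar{\bm{u}}_t$ and $\bar{\bm{u}}_t^-$ be the network averages of $\hx_t^i$, $\hx_t^{i-}$, $\bm{u}_t^i$ and $\bm{u}_t^{i-}$, and define
\[
\bm{d}_t^i=\hx_t^i-\bar{\bm{x}}_t,\qquad \bm{\omega}_t=\bar{\bm{x}}_t+\bar{\bm{u}}_t-\hx_t,\qquad \bm{\zeta}_t=\bar{\bm{x}}_t-\bm{x}_t^* .
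\]
Put $\Delta_{ij}=(W^L)_{ij}-1/N$, with $\Delta=0$ under exact averaging.

\begin{lemma}\label{lem:dyn}
(Deviation Dynamics)
Let Assumption \ref{ass} hold.
With $A=A_{t-1}$, and with all terms of time index $0$ equal to zero,
\begin{align}
\bm{\beta}_t^i&=F_tA(I-\Pi_{t-1})\bm{\beta}_{t-1}^i+NP_tS_t^i\big(\bm{x}_t-\bm{x}_t^{*-}-A\bm{\zeta}_{t-1}-A\bm{d}_{t-1}^i\big)+NP_t(C_t^i)^\top V_t^i\bm{v}_t^i,\label{eq:d1}\\
\bm{d}_t^i&=(I-\Pi_t)A\bm{d}_{t-1}^i+\Pi_t\textstyle\sum_j\Delta_{ij}\big(A\bm{d}_{t-1}^j+\bm{\beta}_t^j\big),\label{eq:d2}\\
\bm{\omega}_t&=F_tA\bm{\omega}_{t-1}-\textstyle\sum_jP_tS_t^jA\bm{d}_{t-1}^j,\label{eq:d3}\\
\bm{\zeta}_t&=(I-\Pi_t)A\bm{\zeta}_{t-1}+\Pi_t\bm{\omega}_t.\label{eq:d4}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{eq:d1} follows from Table \ref{tab} and $\hx_t^{i-}=\bm{x}_t^{*-}+A\bm{\zeta}_{t-1}+A\bm{d}_{t-1}^i$.
Let $\bm{z}^j=\hx_t^{j-}+\bm{\beta}_t^j$, with average $\bar{\bm{z}}$. Then
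\[
\hx_t^i=(I-\Pi_t)\hx_t^{i-}+\Pi_t\bar{\bm{z}}+\Pi_t\textstyle\sum_j\Delta_{ij}\bm{z}^j .
\]
The column sums of $\Delta$ vanish, so $\bar{\bm{x}}_t=(I-\Pi_t)\bar{\bm{x}}_t^-+\Pi_t\bar{\bm{z}}$.
The row sums vanish too, so $\bm{z}^j$ can be replaced in the sum by $\bm{z}^j-\bar{\bm{x}}_t^-=A\bm{d}_{t-1}^j+\bm{\beta}_t^j$.
This gives \eqref{eq:d2}.
Since $\bar{\bm{u}}_t=(I-\Pi_t)(\bar{\bm{z}}-\bar{\bm{x}}_t^-)$, one has $\bar{\bm{z}}=\bar{\bm{x}}_t+\bar{\bm{u}}_t=\hx_t+\bm{\omega}_t$, which gives \eqref{eq:d4}.
Finally, averaging the definition of $\bm{\beta}_t^j$ yields
\[
\bar{\bm{z}}=F_t(\bar{\bm{x}}_t^-+\bar{\bm{u}}_t^-)+P_t\textstyle\sum_j(C_t^j)^\top V_t^j\bm{y}_t^j-\sum_jP_tS_t^jA\bm{d}_{t-1}^j .
\]
Subtracting $\hx_t$ in \eqref{eq:ckf} gives \eqref{eq:d3}.
\end{proof}

Two constants govern the required number of consensus steps.
Let $\alpha_1=0$, and for $t\ge2$ let $\alpha_t\in[0,1]$ be the least number with $A_{t-1}\Sigma_{t-1}A_{t-1}^\top\le\alpha_t^2\Sigma_t^-$.
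With $M_0=0$ and $M_t=1+\alpha_tM_{t-1}$, define
\begin{equation}\label{eq:eps}
\kappa^2=\sup_{t\le H}\ee^{g_{t,1}},\qquad M=\sup_{t\le H}M_t,\qquad \rho=\max_i\sum_j|\Delta_{ij}|,\qquad \varepsilon=8\rho N^2\kappa^2M^4 .
\end{equation}
Under exact averaging, $\varepsilon$ is defined to be $0$ even if $\kappa$ or $M$ is infinite.

\begin{theorem}\label{thm:stab}
(Error Bound with Finitely Many Consensus Steps)
Let Assumption \ref{ass} hold and let $\varepsilon\le1$.
Then, under either rule, the error $\bm{e}_t^i=\bm{x}_t-\hx_t^i$ satisfies
\[
\E[\bm{e}_t^i(\bm{e}_t^i)^\top]\le(1+\varepsilon)^2\Sigma_t\qquad\text{for all }i\in\mathcal{N},\ t\le H .
\]
\end{theorem}

\begin{proof}
If $\Delta=0$, then \eqref{eq:d2}--\eqref{eq:d4} give $\hx_t^i=\bm{x}_t^*$, and Lemma \ref{lem:ref} applies.
Otherwise $\kappa$ and $M$ are finite.
For a random vector $\bm{\xi}$ and $X>0$, let $|\bm{\xi}|_X^2=\sup_{\bm{a}\ne\bm{0}}\E[(\bm{a}^\top\bm{\xi})^2]/\bm{a}^\top X\bm{a}$.
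This defines a norm, and $|K\bm{\xi}|_{X'}\le c|\bm{\xi}|_X$ whenever $KXK^\top\le c^2X'$.

Write $A=A_{t-1}$ for $t\ge2$.
Since $Q_{t-1}\ge(1-\alpha_t^2)\Sigma_t^-\ge(1-\alpha_t^2)P_t^-$, one has $AP_{t-1}A^\top\le\alpha_t^2P_t^-$.
Moreover, $F_tP_t^-F_t^\top\le P_t$, $\Sigma_t^-\le\kappa^2P_t$, and $(I-\Pi_t)\Sigma_t^-(I-\Pi_t)^\top\le\Sigma_t$ by \eqref{eq:diag}. Therefore
\[
|F_tA\bm{\xi}|_{P_t}\le\alpha_t|\bm{\xi}|_{P_{t-1}},\qquad
|(I-\Pi_t)A\bm{\xi}|_{\Sigma_t}\le\alpha_t|\bm{\xi}|_{\Sigma_{t-1}},\qquad
|A\bm{\xi}|_{P_t}\le\kappa|\bm{\xi}|_{\Sigma_{t-1}} .
\]
The matrices $\Pi_t$ and $I-\Pi_t$ do not increase $|\cdot|_{P_t}$.
Neither does $P_tS_t^i$, because $0\le P_t^{1/2}S_t^iP_t^{1/2}\le I$.
For the same reason, $|P_t(C_t^i)^\top V_t^i\bm{v}_t^i|_{P_t}\le1$.
Also, $|\cdot|_{\Sigma_t}\le|\cdot|_{P_t}$, and $|\bm{x}_t-\bm{x}_t^{*-}|_{P_t}\le\kappa$ by Lemma \ref{lem:ref}.

Let $B_t=\max_i|\bm{\beta}_t^i|_{P_t}$, $D_t=\max_i|\bm{d}_t^i|_{\Sigma_t}$, $O_t=|\bm{\omega}_t|_{P_t}$ and $G_t=|\bm{\zeta}_t|_{\Sigma_t}$, all equal to zero at $t=0$.
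Lemma \ref{lem:dyn} gives
\begin{equation}\label{eq:rec}
\begin{aligned}
B_t&\le\alpha_tB_{t-1}+N\kappa(1+G_{t-1}+D_{t-1})+N,&\quad D_t&\le\alpha_tD_{t-1}+\rho(\kappa D_{t-1}+B_t),\\
O_t&\le\alpha_tO_{t-1}+N\kappa D_{t-1},& G_t&\le\alpha_tG_{t-1}+O_t .
\end{aligned}
\end{equation}
It is claimed that
\[
B_t\le3N\kappa M_t,\quad D_t\le4\rho N\kappa MM_t,\quad O_t\le4\rho N^2\kappa^2M^2M_t,\quad G_t\le4\rho N^2\kappa^2M^3M_t .
\]
If this holds at $t-1$, then $\kappa D_{t-1}$ and $G_{t-1}$ are at most $\varepsilon/2\le1/2$, because $\kappa,M\ge1$.
Taking the four inequalities of \eqref{eq:rec} in order, the terms without $\alpha_t$ add up to at most $3N\kappa$, $4\rho N\kappa M$, $4\rho N^2\kappa^2M^2$ and $4\rho N^2\kappa^2M^3$, respectively.
Since $M_t=1+\alpha_tM_{t-1}$, the claim holds at $t$.
Consequently, $|\bm{e}_t^i|_{\Sigma_t}\le|\bm{x}_t-\bm{x}_t^*|_{\Sigma_t}+G_t+D_t\le1+\varepsilon$.
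\end{proof}

By A2, $\rho$ decays geometrically in $L$.
For example, if $W$ is symmetric with second largest eigenvalue modulus $\lambda$, then $\rho\le\sqrt N\lambda^L$.
The required $L$ is thus logarithmic in $\kappa$, $M$ and $1/\varepsilon$.
On a finite horizon, $\kappa<\infty$ and $M\le H$.

For $H=\infty$, consider a time-invariant, collectively detectable system with $Q\ge qI>0$ and the threshold rule.
Detectability implies $p=\sup_t\|P_t^-\|<\infty$ \cite{anderson}.
Then $P_t^-\le(1+p\|S\|)P_t$ and $Q\ge q\ee^{-h}p^{-1}\Sigma_t^-$.
The latter gives $1-\alpha_t^2\ge q\ee^{-h}/p$, so that
\begin{equation}\label{eq:lti}
\kappa^2\le\ee^h(1+p\|S\|),\qquad M\le2\ee^hp/q .
\end{equation}
Hence a fixed $L$ achieves $\varepsilon\le1$, and the errors are then bounded in mean square for all time.

\section{Convergence to the Centralized Algorithm with Few Entries}
It remains to compare $\Sigma_t$ with the covariance $Y_t$ of an arbitrary linear scheme.
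For $X,Y>0$, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Y^{-1}X$, and define
\[
\mu_j(X,Y)=\max\{0,\ln\lambda_j\},\qquad \Phi_h(X,Y)=\sum_j\min\{\mu_j(X,Y),h\},
\]
with $\mu_j=0$ for $j>n$.
These quantities are unchanged by a simultaneous congruence of $X$ and $Y$.

\begin{lemma}\label{lem:basic}
(Effect of Prediction and Conditioning)
Let $X,Y>0$, $0<Z\le Y$ and $\rank(Y-Z)\le k$. Then, for all $j\ge1$,
\begin{enumerate}
\item[(a)] $\mu_j(A_tXA_t^\top+Q_t,\,A_tYA_t^\top+Q_t)\le\mu_j(X,Y)$;
\item[(b)] $\mu_{j+k}(X,Z)\le\mu_j(X,Y)\le\mu_j(X,Z)$;
\item[(c)] $\sum_l[\mu_l(X,Z)-\mu_l(X,Y)]\le\ln\det(Z^{-1}Y)$;
\item[(d)] $\Phi_h(X,Z)-\Phi_h(X,Y)\le\Phi_h(Y,Z)\le\min\{kh,\ \ln\det(Z^{-1}Y)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\ge0$, the number of indices $j$ with $\mu_j(X,Y)>s$ is the number of positive eigenvalues of $X-\ee^sY$.
In (a), this matrix is replaced by $A_t(X-\ee^sY)A_t^\top-(\ee^s-1)Q_t$, which cannot have more positive eigenvalues.
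In (b), the matrix $\ee^s(Y-Z)\ge0$ is added, which raises their number by an amount between $0$ and $k$.

When $Y$ is replaced by $Z$, no $\ln\lambda_l$ decreases, and the increments add up to $\ln\det(Z^{-1}Y)$.
Truncation at $0$ can only reduce them, which gives (c).

If $k=1$, then (b) and (c) bound the left side of (d) by $\min\{h,\ln\det(Z^{-1}Y)\}=\Phi_h(Y,Z)$.
For general $k$, diagonalize $Y$ and $Z$ by a common congruence, change one diagonal entry at a time, and add the resulting bounds.
The last inequality of (d) holds because $Z^{-1}Y$ has no eigenvalue below $1$ and at most $k$ above $1$.
\end{proof}

The filter selects its entries by comparing $\Sigma_t^-$ with $P_t$, and these directions need not be eigendirections relative to $Y_t$.
The next lemma shows that they can be made so by improving the competitor slightly.
The cost is $\eta$ per selected entry, whatever the dimension.

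\begin{lemma}\label{lem:exchange}
(Effect of One Exchange)
Let $P_t\le Y\le\ee^\eta P_t$ and $r=r_t$.
There is a matrix $Z$ with $0<Z\le Y$ and $\ln\det(Z^{-1}Y)\le r\eta$ such that
\[
\mu_j(\Sigma_t^-,Z)=g_{t,j}\quad(j\le r),\qquad \mu_{j+r}(\Sigma_t^-,Z)\ge\mu_j(\Sigma_t,Y)\quad(j\ge1).
\]
\end{lemma}

\begin{proof}
After the congruence by $E_t$, one has $P_t=I$, $\Sigma_t^-=\diag(\Lambda_1,\Lambda_2)$ and $\Sigma_t=\diag(I_r,\Lambda_2)$, where $\Lambda_1$ holds the $r$ largest values $\ee^{g_{t,j}}$.
Write $Y=I+\Gamma^\top\Gamma$.
Let $K$ be the orthogonal projector onto the span of the first $r$ columns of $\Gamma$, and set
\[
Z=I+\Gamma^\top(I-K)\Gamma .
\]
Then $I\le Z\le Y\le\ee^\eta Z$ and $\rank(Y-Z)\le r$, so $\ln\det(Z^{-1}Y)\le r\eta$.

The first $r$ columns of $(I-K)\Gamma$ vanish, so $Z=\diag(I_r,Z')$ with $Z'\ge I$.
No eigenvalue of $(Z')^{-1}\Lambda_2$ exceeds the largest entry of $\Lambda_2$.
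Hence the sequence $\mu(\Sigma_t^-,Z)$ consists of $g_{t,1},\dots,g_{t,r}$ followed by the sequence $\mu(\Lambda_2,Z')$.
The sequence $\mu(\Sigma_t,Z)$ equals $\mu(\Lambda_2,Z')$, since its first block contributes only zeros.
Thus $\mu_{j+r}(\Sigma_t^-,Z)=\mu_j(\Sigma_t,Z)\ge\mu_j(\Sigma_t,Y)$ by Lemma \ref{lem:basic}(b).
\end{proof}

The main result follows from Theorem \ref{thm:stab} and Lemmas \ref{lem:basic} and \ref{lem:exchange}.

\begin{theorem}\label{thm:main}
(Convergence to the CKF with a Near-Minimal Number of Entries)
Let Assumption \ref{ass} hold, let the threshold rule be used with $h>0$, and let $\varepsilon\le1$ in \eqref{eq:eps}.
Then, for all $i\in\mathcal{N}$ and $t\le H$,
\begin{equation}\label{eq:acc}
\E[\bm{e}_t^i(\bm{e}_t^i)^\top]=P_t+\E[(\hx_t^i-\hx_t)(\hx_t^i-\hx_t)^\top]\le(1+\varepsilon)^2\ee^hP_t ,
\end{equation}
and $r_t\le\rank S_t$.
Moreover, for every finite $H$ and every $0\le\eta<h$,
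\begin{align}
\sum_{t\le H}r_t&\le\frac{h}{h-\eta}\,\OPT_H(\eta),\label{eq:comp}\\
\sum_{t\le H}r_t&\le\sum_{t\le H}\sum_{j=1}^n\min\Big\{1,\frac{\mu_j(P_t^-,P_t)}{h}\Big\}.\label{eq:expl}
\end{align}
\end{theorem}

\begin{proof}
The equality in \eqref{eq:acc} is the orthogonality of the CKF error to the measurements.
The inequality follows from Theorem \ref{thm:stab} and $\Sigma_t\le\ee^hP_t$.
With $k=\rank S_t=\rank(P_t^--P_t)$, Lemma \ref{lem:basic}(b) gives $\mu_{k+1}(\Sigma_t^-,P_t)\le\mu_1(\Sigma_t^-,P_t^-)\le h$, so $r_t\le k$.

Take any linear scheme with gap at most $\eta$, and define the potential $\phi_t=\Phi_h(\Sigma_t,Y_t)\ge0$, with $\phi_0=0$.
Let $Z$ be given by Lemma \ref{lem:exchange} for $Y=Y_t$.
Since $g_{t,j}>h$ for $j\le r_t$,
\begin{equation}\label{eq:pot}
\begin{aligned}
r_th+\phi_t\le\Phi_h(\Sigma_t^-,Z)&\le\Phi_h(\Sigma_t^-,Y_t)+r_t\eta\\
&\le\Phi_h(\Sigma_t^-,Y_t^-)+\Phi_h(Y_t^-,Y_t)+r_t\eta\\
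&\le\phi_{t-1}+\Phi_h(Y_t^-,Y_t)+r_t\eta .
\end{aligned}
\end{equation}
The second and third inequalities use Lemma \ref{lem:basic}(d).
The last uses Lemma \ref{lem:basic}(a) and \eqref{eq:scheme}, or $\Sigma_1^-=Y_1^-$ when $t=1$.
Summation over $t$ gives
\[
(h-\eta)\sum_{t\le H}r_t\le\sum_{t\le H}\Phi_h(Y_t^-,Y_t)\le h\sum_{t\le H}k_t,
\]
which proves \eqref{eq:comp}.
For the scheme which sends all of $\hx_t$ at every time, $Y_t=P_t$, $Y_t^-=P_t^-$ and $\eta=0$.
The first inequality of the last display is then \eqref{eq:expl}.
\end{proof}

By \eqref{eq:acc}, the local estimates converge to the CKF estimate in mean square as $h\to0$ and $L\to\infty$.
The convergence is uniform on every finite horizon.
By \eqref{eq:lti}, it is uniform over all time for detectable time-invariant systems with $Q>0$.

The bound \eqref{eq:comp} has a direct meaning on a tree network with a sensorless leaf.
Every distributed filter with linear messages, a data-independent schedule and gap at most $\eta$ sends at least $\OPT_H(\eta)$ scalars over the link into that leaf.
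With $h=2\eta>0$ and summation along the tree, the filter of Table \ref{tab} sends at most $2\,\OPT_H(\eta)$ scalars over any link in either direction.

If the number of entries in each period is limited, the following result applies.

\begin{theorem}\label{thm:fixed}
(Accuracy with a Fixed Number of Entries)
Let Assumption \ref{ass} hold, let the fixed rule be used with $m\le n$, and let $\varepsilon\le1$.
Suppose that some linear scheme with $k_t\le k<m$ for all $t$ has gap at most $\eta$.
Then \eqref{eq:acc} holds with
\[
h=\frac{m}{m-k}\Big(3+\ln\Big\lceil\frac{n}{m-k}\Big\rceil\Big)\eta .
\]
\end{theorem}

\begin{proof}
Let $s=m-k$, $J=\lceil n/s\rceil$, $\theta=m\eta/s$ and $a_j(t)=\mu_j(\Sigma_t,Y_t)$, with $a_j(0)=0$.
By Lemma \ref{lem:basic}(b) and (a),
\begin{equation}\label{eq:shift}
\mu_{j+m}(\Sigma_t^-,Y_t)\le\mu_{j+s}(\Sigma_t^-,Y_t^-)\le a_{j+s}(t-1).
\end{equation}
With $Z$ from Lemma \ref{lem:exchange} for $Y=Y_t$, put $\delta_j=\mu_{j+m}(\Sigma_t^-,Z)-\mu_{j+m}(\Sigma_t^-,Y_t)$.
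Then $\delta_j\ge0$ and $\sum_j\delta_j\le m\eta$ by Lemma \ref{lem:basic}(b) and (c), and
\[
a_j(t)\le a_{j+s}(t-1)+\delta_j .
\]
Let $\sigma_j(t)$ be the mean of $a_1(t),\dots,a_{js}(t)$.
Deleting the $s$ largest terms does not increase a mean, so
\[
\sigma_j(t)\le\sigma_{j+1}(t-1)+\theta/j .
\]
Also, $\sigma_{J+1}(t)=\frac{J}{J+1}\sigma_J(t)$, because $a_j(t)=0$ for $j>n$.
Induction on $t$ now gives $\sigma_j(t)\le\theta\big(1+\sum_{l=j}^J1/l\big)$ for $1\le j\le J+1$.
In particular, $\sigma_1(t)\le\theta(2+\ln J)$.
By \eqref{eq:diag}, $P_t\ge\ee^{-\eta}Y_t$ and \eqref{eq:shift},
\[
\mu_1(\Sigma_t,P_t)=\mu_{m+1}(\Sigma_t^-,P_t)\le\eta+a_{s+1}(t-1)\le\eta+\sigma_1(t-1)\le h .
\]
Hence $\Sigma_t\le\ee^hP_t$, and Theorem \ref{thm:stab} completes the proof.
\end{proof}

\section{Lower Bounds and Example}
\subsection{Lower Bounds}
A \emph{causal rule} assigns a linear scheme to every model of Section II, in such a way that $k_t$ and the coefficients used at time $t$ are deterministic functions of $P_1^-$, $(A_s,Q_s)_{s<t}$ and $(C_s^i,R_s^i)_{s\le t}$.
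Both rules of Section III are causal, with the first $r_t$ entries of $E_t\hx_t$ as messages.
In the models below, a prescribed $S_t$ is realized by one sensor with $C_t=S_t^{1/2}$ and $R_t=I$.

\begin{theorem}\label{thm:lower}
(Optimality of the Factors)
\begin{enumerate}
\item[(a)] Let $0<\eta\le h$ and $n(h-\eta)\le\tanh(\eta/4)$.
If a causal rule has gap at most $h$ on all $n$-dimensional models, then it sends at least $n/2$ scalars on some model with $\OPT_H(\eta)\le1$.
\item[(b)] Let $\eta>0$, $m=2k\ge2$ and $n>4m$.
For every causal rule with at most $m$ scalars per period, there is an $n$-dimensional model on which its gap is at least $\frac{\eta}{3}\ln\frac{n}{4m}$, while a linear scheme with $k$ scalars per period has gap at most $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, $Y_t^-$, $Y_t$ and $k_t$ refer to the causal rule.

(a) Put $a=\ee^{\eta/2}$, $\tau=\frac{a-1}{a+1}=\tanh(\eta/4)$ and $\gamma=(1-\tau/n)/a$.
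Take $P_1^-=aI$, $S_1=(1-1/a)I$, $A_1=I$ and $Q_1=0$, so that $P_1=I$.
Let $U_1=\ker(Y_1^--Y_1)$.
For $t\ge2$, as long as $U_{t-1}\ne\{\bm{0}\}$, choose a unit vector $\bm{c}_t\in U_{t-1}$ and set
\[
S_t=(\gamma^{-1}-1)\bm{c}_t\bm{c}_t^\top,\quad Q_t=\bm{c}_t\bm{c}_t^\top,\quad A_t=I-Q_t,\quad U_t=U_{t-1}\cap\bm{c}_t^\perp\cap\ker(Y_t^--Y_t).
\]
Let $H$ be the first time with $U_H=\{\bm{0}\}$.
The vectors $\bm{c}_t$ are orthonormal, and for $t\ge2$ one has $P_t^-=I$ and $P_t=I-(1-\gamma)\bm{c}_t\bm{c}_t^\top$.
By induction, $\bm{v}^\top Y_t^-\bm{v}=a\|\bm{v}\|^2$ for $\bm{v}\in U_{t-1}$. Therefore
\[
\frac{\bm{c}_t^\top Y_t^-\bm{c}_t}{\bm{c}_t^\top P_t\bm{c}_t}=\frac{\ee^\eta}{1-\tau/n}>\ee^{\eta+\tau/n}\ge\ee^h,
\]
which forces $k_t\ge1$ for $t\ge2$.
Thus $\dim U_{t-1}-\dim U_t\le k_t+1\le2k_t$.
Since also $n-\dim U_1\le k_1$, it follows that $\sum_tk_t\ge n/2$.

Now extend the $\bm{c}_t$ to an orthonormal basis, and let $\bm{z}$ be the sum of this basis divided by $\sqrt n$.
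Consider the scheme whose only message is $\bm{z}^\top\hx_1$ at time $1$.
Its covariance at that time is $aI-(a-1)\bm{z}\bm{z}^\top\le\ee^\eta P_1$.
For $t\ge2$, let $K$ be the orthogonal projector onto $\{\bm{c}_2,\dots,\bm{c}_{t-1}\}^\perp$ and let $\bm{z}'=K\bm{z}$.
The state $\bm{x}_t$ is $K\bm{x}_1$ plus independent noise of covariance $I-K$.
The covariance of the scheme is thus at most $aI-(a-1)\bm{z}'\bm{z}'^\top$.
This matrix is at most $a^2P_t$ if and only if
\begin{equation}\label{eq:feas}
a^2(1-\gamma)\,\bm{c}_t^\top(aI+\bm{z}'\bm{z}'^\top)^{-1}\bm{c}_t\le a-1 .
\end{equation}
Let $\delta=1/(n(a+1))$, so that $1-\gamma=(a-1)(1+\delta)/a$.
Since $(\bm{c}_t^\top\bm{z}')^2=1/n$ and $\|\bm{z}'\|\le1$, the Sherman--Morrison formula bounds the quadratic form in \eqref{eq:feas} by $(1-\delta)/a$.
The left side of \eqref{eq:feas} is then at most $(a-1)(1-\delta^2)$.
Hence $\OPT_H(\eta)\le1$.

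(b) Let $J$ be the largest integer of the form $2^p-1$ with $mJ\le n$.
Then $J\ge3$ and $J+1>n/(2m)$.
Take $H=J$, $P_1^-=A_t=I$, $Q_t=0$ and $\theta=\eta/3$, and label the time $t$ by $u=J+1-t$.
Start from any subspace $U_J$ of dimension $mJ$.
At the label $u$, let $S_t$ be the multiple of the orthogonal projector onto $U_u$ which divides the CKF variance on $U_u$ by $\ee^{\theta/u}$.
Then choose $U_{u-1}\subset U_u\cap\ker(Y_t^--Y_t)$ of dimension $m(u-1)$.
The subspaces are nested, so $P_t^-$ acts as a scalar on $U_u$, and $S_t$ is well defined.
After the label $u=2$, the receiver still has variance $1$ on $U_1$.
Its gap is therefore at least
\[
\theta\sum_{u=2}^J\frac1u\ge\theta\ln\frac{J+1}{2}\ge\theta\ln\frac{n}{4m}.
\]

For the competing scheme, choose an orthonormal basis of $U_J$, divided into blocks of $k$ vectors, such that the blocks $1,\dots,2u$ span $U_u$.
The coordinates in this basis form independent scalar problems, and $U_J^\perp$ is never measured.
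Let phase $\ell$ consist of the labels $2^\ell\le u<2^{\ell+1}$.
In this phase, the current CKF estimates of the blocks $1,\dots,2^\ell$ are sent, one block per period.
Within one phase, every CKF variance falls by a factor of at most $\ee^\theta$.
A block $j$ with $2^{\ell-1}<j\le2^\ell$ is sent in every phase of index at least $\ell$, and it is not measured in the phases of index at most $\ell-3$.
At any time, its measurements since its last transmission, or since the start, thus lie in at most three phases.
The gap is at most $3\theta=\eta$.
\end{proof}

Part (a) shows that no dimension-free ratio is possible in \eqref{eq:comp} when $\eta=h$.
For $\eta<h$, any causal rule with gap at most $h$ has a worst-case ratio of at least $\max\{1,\frac12\lfloor\tanh(\eta/4)/(h-\eta)\rfloor\}$.
Here the value $1$ comes from a scalar one-step model with a very accurate sensor.
If $h\le1$, this maximum is at least $\frac1{25}\frac{h}{h-\eta}$.
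Indeed, this is clear for $\eta<h/2$.
Otherwise it follows from $\tanh(\eta/4)\ge0.12h$ and $\max\{1,\lfloor x\rfloor/2\}\ge x/3$.

Some shared knowledge of the sensors is also necessary.
Let $n=H=1$, $P_1^-=1$ and $s=\ee^\eta-1>0$.
If one node has $S_1^i=s$ and the others have no sensor, then $\OPT_1(\eta)=0$.
A deterministic filter whose traffic is bounded by a multiple of $\OPT_1(\eta)$ must be silent in each of these $N$ cases.
If the nodes know only their own sensors, no node can then be the first to transmit when all of them have $S_1^i=s$.
The gap in that case is at least $\ln\frac{1+Ns}{1+s}$, which exceeds $h$ for large $N$.

\subsection{Example}
Consider $n$ random walks of different speeds, with $A=I$, $Q=\diag(j^{-4})_{j=1}^n$ and $S=I$.
The sensors may be spread over the nodes in any way, and the CKF starts in steady state.
Let $\ee^{\mu_j}$ be the ratio of the prior to the posterior variance of coordinate $j$.
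The scalar Riccati equation gives $4\sinh^2(\mu_j/2)=j^{-4}$, so $\mu_j\le j^{-2}$.
By \eqref{eq:expl}, the average number of entries per period is at most
\[
\sum_{j\ge1}\min\Big\{1,\frac1{hj^2}\Big\}\le\int_0^\infty\min\Big\{1,\frac1{hx^2}\Big\}\,dx=\frac2{\sqrt h}.
\]
Under exact averaging, at most $10$ entries per period on average thus keep every node within $4.1\%$ of the CKF covariance ($h=0.04$), for every $n$.
Under ordinary consensus on a fixed network, \eqref{eq:lti} shows that $L=O(\ln n)$ steps suffice for fixed $h$ and $\varepsilon$.
A node then broadcasts $O(\ln n)$ scalars per period on average.
By comparison, the Kalman gain has rank $n$, and the filter of \cite{jeon} exchanges all $n$ rows of the information pair in every period.

\section{Conclusion}
The convergence theorem of \cite{jeon} has been strengthened for linear Gaussian systems in which the nodes know the dynamics and the total sensor information matrix.
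With entries selected in an adapted basis, a prescribed closeness to the CKF is reached with finitely many communication steps.
The number of selected entries is within the factor $h/(h-\eta)$ of what any linear scheme needs for the gap $\eta<h$.
For $h\le1$, this factor is optimal among deterministic causal rules up to an absolute constant.
Nonlinear models, quantized messages and data-dependent schedules are not covered by these results.

\begin{thebibliography}{99}
\bibitem{vahidpour} V. Vahidpour, A. Rastegarnia, A. Khalili, and S. Sanei, ``Partial diffusion Kalman filtering for distributed state estimation in multiagent networks,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 30, no. 12, 2019.
\bibitem{yan21} J. Yan, X. Yang, Y. Mo, and K. You, ``A distributed implementation of steady-state Kalman filter,'' arXiv:2101.10689.
\bibitem{yan24} J. Yan, Y. Mo, and H. Ishii, ``A framework for distributed estimation with limited information and event-based communications,'' \emph{IEEE Trans. Autom. Control}, vol. 69, no. 6, 2024.
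\bibitem{spantini} A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio, and Y. Marzouk, ``Optimal low-rank approximations of Bayesian linear inverse problems,'' \emph{SIAM J. Sci. Comput.}, vol. 37, no. 6, 2015.
\bibitem{forsling} R. Forsling, F. Gustafsson, Z. Sjanic, and G. Hendeby, ``Decentralized state estimation in a dimension-reduced linear regression,'' arXiv:2210.06947.
\bibitem{liu} E. Liu, E. K. P. Chong, and L. L. Scharf, ``Greedy adaptive compression in signal-plus-noise models,'' arXiv:1202.3913.
\bibitem{trimpe} S. Trimpe and R. D'Andrea, ``Event-based state estimation with variance-based triggering,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 12, 2014.
\bibitem{kamal} A. T. Kamal, J. A. Farrell, and A. K. Roy-Chowdhury, ``Information weighted consensus filters and their application in distributed camera networks,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 12, 2013.
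\bibitem{battistelli} G. Battistelli, L. Chisci, G. Mugnai, A. Farina, and A. Graziano, ``Consensus-based linear and nonlinear filtering,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 5, 2015.
\bibitem{battilotti} S. Battilotti, F. Cacace, and M. d'Angelo, ``A stability with optimality analysis of consensus-based distributed filters for discrete-time linear systems,'' \emph{Automatica}, vol. 129, 2021.
\bibitem{qian22} J. Qian, P. Duan, Z. Duan, G. Chen, and L. Shi, ``Consensus-based distributed filtering with fusion step analysis,'' arXiv:2112.06395.
\bibitem{qian23} J. Qian, P. Duan, Z. Duan, and L. Shi, ``Harmonic-coupled Riccati equation and its applications in distributed filtering,'' arXiv:2211.11247.
\bibitem{marelli} D. Marelli, T. Sui, and M. Fu, ``Distributed Kalman estimation with decoupled local filters,'' arXiv:2009.05799.
\bibitem{jeon} B.-J. Jeon and S. He, ``Information-weighted consensus filter with partial information exchange,'' arXiv:2112.08121.
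\bibitem{sleator} D. D. Sleator and R. E. Tarjan, ``Amortized efficiency of list update and paging rules,'' \emph{Commun. ACM}, vol. 28, no. 2, 1985.
\bibitem{yi} K. Yi and Q. Zhang, ``Multidimensional online tracking,'' \emph{ACM Trans. Algorithms}, vol. 8, no. 2, 2012.
\bibitem{dietz} P. F. Dietz and D. D. Sleator, ``Two algorithms for maintaining order in a list,'' in \emph{Proc. ACM STOC}, 1987.
\bibitem{bender} M. A. Bender, M. Farach-Colton, and W. Kuszmaul, ``Achieving optimal backlog in multi-processor cup games,'' arXiv:1904.02861.
\bibitem{sundaram} S. Sundaram and C. N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{Proc. Amer. Control Conf.}, 2007.
\bibitem{anderson} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\end{thebibliography}

\end{document}
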